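# Averaging Removes the Complexity Term from Online to Batch Conversion for Convex Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an online learner for a pairwise loss must generalize when only its regret is known. Kar et al. (2013) bound the excess risk by the average regret plus a Rademacher complexity, which need not vanish even for convex Lipschitz losses. We show that for such losses on a Hilbert space, the averaged hypothesis needs no complexity term. Let $\varepsilon$ be the average regret plus $n^{-1/2}$. In every dimension the excess risk is $O(\varepsilon^{1/3})$, and this is optimal up to a constant for all regret bounds between $\sqrt n$ and $n$. In dimension $d$ the optimal rate is $\varepsilon+\varepsilon^{1/3}\min\{1,d/n\}^{2/3}$, up to logarithmic factors multiplying $d$. We also determine the optimal dimension-free rates for FIFO and reservoir buffers. For FIFO buffers of size at most $\sqrt n$, the complexity term can be deleted with no loss in the rate.

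## 1. Introduction

In ranking, AUC maximization and metric learning, a hypothesis is evaluated on two examples at once. An online algorithm for such a problem pairs each new example with stored ones. The current hypothesis was trained on the stored examples, so the martingale argument of Cesa-Bianchi et al. (2004) no longer turns regret into risk.

Wang et al. (2012) dealt with this dependence through covering numbers. Kar et al. (2013, Theorem 3) sharpened their result. For a loss with values in $[0,B]$, they showed that the average excess risk of an ensemble with regret $\mathfrak R$ is, with probability $1-\delta$, at most
$$\frac{\mathfrak R}{n}+4\bar{\mathcal R}_n+O\Big(B\sqrt{\log(n/\delta)/n}\Big),\tag{1}$$
where $\bar{\mathcal R}_n$ is an average of Rademacher complexities. For convex losses, Jensen's inequality transfers (1) to the averaged hypothesis. Later work obtained better guarantees for particular algorithms. Boissier et al. (2016) treat the square loss, and Yang et al. (2021) obtain the rate $n^{-1/2}$ for gradient descent with a buffer of size one. Those analyses rely on the update rule, whereas (1) applies to every learner.

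The bound (1) is strong for generalized linear losses. For general convex Lipschitz losses, however, uniform convergence fails in high dimension (Shalev-Shwartz et al., 2010), and $\bar{\mathcal R}_n$ can be of order $\min\{1,\sqrt{d/n}\}$ (Feldman, 2016). Carmon et al. (2024) showed that approximate empirical minimizers pay only $\tilde O(d/n)$ for the dimension. Once $d$ is of order $n$, every empirical minimizer may overfit (Burla and Livni, 2026). Likewise, every member of an ensemble with zero regret may have constant excess risk.

We show that the *average* of the ensemble generalizes nevertheless. A learner can overfit in each round, but fresh examples keep it from overfitting in the same direction for long. Jensen's inequality discards the resulting cancellation. We recover it by constructing a *shadow sequence*, which has small average risk and whose average stays close to that of the learner.

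**Our Contributions:**

(a) We prove a conversion bound for convex Lipschitz losses that retains the Rademacher guarantee and tends to zero for every no-regret learner in every dimension (Theorem 3).

(b) We prove complexity-free bounds for learners with FIFO or reservoir buffers (Theorem 4).

(c) We prove matching lower bounds (Theorems 5 and 6). In particular, no other weighting of the ensemble improves the exponent $1/3$.

## 2. Problem Setup

Let $\mathcal H$ be a closed convex set of diameter at most $D$ in a separable Hilbert space of dimension $d\le\infty$. The loss $\ell(h,z,z')$ is convex and $G$-Lipschitz in $h$, and integrable in $(z,z')$. It need not be smooth or symmetric. For independent examples $z,z'$, put
$$f(h,z')=\mathbb E_z\,\ell(h,z,z'),\qquad \mathcal L(h)=\mathbb E_{z'}f(h,z'),\qquad \Phi(h)=\mathcal L(h)-\mathcal L(h^*),$$
where $h^*$ minimizes $\mathcal L$ over $\mathcal H$.

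There are $n\ge2$ rounds and an i.i.d. stream $z_1,\dots,z_{n+1}$. A variable $U$, independent of the stream, holds all the randomness of the learner and its buffer. Let $\mathcal F_t=\sigma(U,z_1,\dots,z_t)$, with $\mathcal F_t=\sigma(U)$ for $t\le0$. In round $t$ the learner chooses an $\mathcal F_t$-measurable $h_t\in\mathcal H$ and pays $\hat{\mathcal L}_t(h_t)$, where
$$\hat{\mathcal L}_t(h)=\sum_{i=1}^t w_{t,i}\,\ell(h,z_{t+1},z_i).$$
The probability vector $w_t$ describes the buffer and depends only on $U$. This is the *stream oblivious* model of Kar et al. The *all-pairs* penalties have $w_{t,i}=1/t$.

The learner has regret bound $\mathfrak R\ge0$ if, almost surely,
$$\sum_{t=1}^n\hat{\mathcal L}_t(h_t)\le\inf_{h\in\mathcal H}\sum_{t=1}^n\hat{\mathcal L}_t(h)+\mathfrak R.$$
Our goal is to bound the excess risk $\Phi(\bar h)$ of $\bar h=\frac1n\sum_t h_t$. With independent uniform signs $\sigma_i$, the complexity term in (1) is
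$$\bar{\mathcal R}_n=\frac1n\sum_{t=1}^n\mathcal R_t,\qquad \mathcal R_t=\mathbb E\sup_{h\in\mathcal H}\frac1t\sum_{i=1}^t\sigma_i\,\ell(h,z,z_i).$$

Throughout, $\delta\in(0,1)$, and $C,c$ denote positive absolute constants that may change between occurrences. We write $\|X\|_{\psi_2}=\inf\{b>0:\mathbb E e^{X^2/b^2}\le2\}$ for the sub-Gaussian norm.

## 3. Online to Batch Conversion Bounds for Convex Loss Functions

The analysis rests on two lemmas that hold for every stream oblivious buffer. In both, $\psi_2$ norms are conditional on $U$. We also take $G=D=1$ and assume that $\ell$ is differentiable, which Appendix A shows to be harmless.

The first lemma replaces the loss by a nonnegative surrogate, so that any part of the buffer may later be ignored. The use of a first-order expansion at $h^*$ to obtain nonnegativity follows Carmon et al. (2024). Define
$$\varphi(h,z)=f(h,z)-f(h^*,z)-\langle\nabla f(h^*,z)-\nabla\mathcal L(h^*),\,h-h^*\rangle,\qquad e_t=\sum_{i=1}^t w_{t,i}\,\varphi(h_t,z_i).$$

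**Lemma 1.** *On $\mathcal H$, the function $\varphi(\cdot,z)$ is convex and $3$-Lipschitz, takes values in $[0,3]$, and has mean $\Phi$. Moreover $\sum_t e_t\le\mathfrak R+\xi$, where $\|\xi\|_{\psi_2}\le C\sum_t\|w_t\|_2$.*

The hypothesis $h_t$ may depend arbitrarily on the whole buffer, so $e_t$ says little about $\Phi(h_t)$. Suppose, however, that a point $y_t$ was fixed $m$ rounds earlier. The last $m$ examples then estimate the tangent plane of $\Phi$ at $y_t$, at a rate independent of the dimension. If $e_t$ is small, this tangent plane must be low at $h_t$. We choose the points $y_t$ so that these linear constraints force the average of the $h_t$ towards the average of the $y_t$.

This is an approachability argument in the sense of Blackwell (1956); see also Abernethy et al. (2011). Delays have been used for decoupling by Agarwal and Duchi (2013) and Yang et al. (2021), who need the learner itself to move slowly. Abélès et al. (2024) use an auxiliary delayed learner to handle mixing data. Our delayed sequence is also auxiliary, and the actual learner is unrestricted.

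For an integer $m\ge1$, let $p_t=\sum_{i>t-m}w_{t,i}$ be the weight of the last $m$ examples.

**Lemma 2 (Shadow sequence).** *Fix an interval $I\subseteq[n]$, an integer $m\ge1$, $p\in(0,1]$ and $\lambda>0$. Let $h_I=|I|^{-1}\sum_{t\in I}h_t$. There is a random point $y_I\in\mathcal H$ such that*
$$|I|\big(\Phi(y_I)+\lambda\|h_I-y_I\|\big)\le\frac1p\sum_{t\in I}\big(e_t+\zeta_t+(p-p_t)_+\big)+\lambda\sqrt{2m|I|},$$
*where $\zeta_t\ge0$ and $\|\zeta_t\|_{\psi_2}\le C\|w_t\|_2$.*

For all-pairs penalties we may take $p=m/n$. The excess risk is then of order $\varepsilon/p+\sqrt p$, and balancing the two terms gives a cube root. In finite dimension, a truncation argument reduces the cost of the distance $\|h_I-y_I\|$. This leads to our main result, proved in Appendix C.

**Theorem 3.** *Suppose a learner has all-pairs regret bound $\mathfrak R$. Let*
$$\varepsilon=\frac{\mathfrak R}{GDn}+\sqrt{\frac{\log(e/\delta)}n},\qquad \tilde d=\big(d\log n+\log(e/\delta)\big)\log n .$$
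*With probability at least $1-\delta$,*
$$\mathcal L(\bar h)-\mathcal L(h^*)\le CGD\,\varepsilon+\min\Big\{2\bar{\mathcal R}_n,\ \ CGD\,\varepsilon^{1/3}\min\{1,\tilde d/n\}^{2/3}\Big\}.$$
*In particular, the excess risk is at most $CGD\,\varepsilon^{1/3}$, even when $d=\infty$.*

### 3.1 Discussion of the bound

The first entry of the minimum is the bound of Kar et al., with a routine removal of $\log n$ from the confidence term. The second entry is new. The table compares worst-case guarantees over convex losses for $G=D=1$ and $\mathfrak R\asymp\sqrt n$, ignoring logarithms.

| Analysis | Excess risk of $\bar h$ | $d=n^{3/4}$ | $d\ge n$ |
|---|---|---|---|
| Kar et al. (2013) | $\min\{1,\sqrt{d/n}\}$ | $n^{-1/8}$ | $1$ |
| Argument of Carmon et al. (2024), applied in each round | $n^{-1/2}+\min\{1,d/n\}$ | $n^{-1/4}$ | $1$ |
| Theorem 3, optimal by Theorem 5 | $n^{-1/2}+n^{-1/6}\min\{1,d/n\}^{2/3}$ | $n^{-1/3}$ | $n^{-1/6}$ |

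The bound (1) also covers nonconvex losses, and it controls $\frac1n\sum_t\Phi(h_t)$. No complexity-free bound on that quantity is possible, as a variant of the example of Shalev-Shwartz et al. (2010) shows. Draw examples uniformly from $[2n]$, index the coordinates of a unit ball by the sets $S\subseteq[2n]$, and let
$$\ell(h,z,z')=\max\big(\{0\}\cup\{h_S:z,z'\notin S\}\big).$$
A learner that plays the basis vector indexed by $\{z_1,\dots,z_t\}$ has zero regret, yet $\Phi(h_t)\ge1/4$ in every round. So averaging is essential in Theorem 3, and selecting the best member of the ensemble cannot replace it.

## 4. Analyzing Learners with Finite Buffers

We consider three policies of capacity $1\le s\le n$. Each stores all of $z_1,\dots,z_t$ while $t\le s$, and $w_t$ is the empirical distribution of the stored indices. For $t>s$ they behave as follows.

- **FIFO** keeps the last $s$ indices.
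- **RS** (Vitter, 1985) admits index $t$ with probability $s/t$ and evicts a uniformly chosen entry. Its buffer is a uniform $s$-subset of $[t]$.
- **RS-x** (Kar et al., 2013) resamples the buffer from $[s+1]$ with replacement at time $s+1$. Afterwards it overwrites each entry by $t$ independently with probability $1/t$. Its buffer consists of $s$ independent uniform indices from $[t]$ (their Appendix H).

Set $M=s$ for FIFO and $M=n$ for the other two policies. Thus $M$ is the time scale on which the buffer is renewed.

**Theorem 4.** *Suppose a learner has regret bound $\mathfrak R$ for the penalties of one of these policies. Let*
$$\varepsilon_s=\frac{\mathfrak R}{GDn}+\sqrt{\frac{\log(e/\delta)}s},$$
*where for RS-x the second term is replaced by $\log(e/\delta)/\sqrt s$. With probability at least $1-\delta$,*
$$\Phi(\bar h)\le CGD\Big(\varepsilon_s+(\varepsilon_sM/n)^{1/3}\Big).$$
*For FIFO we also have, with the same confidence,*
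$$\Phi(\bar h)\le\frac{\mathfrak R}n+CGD\sqrt{\frac{\log(e/\delta)}s}+GD\sqrt{\frac{2s}n}.\tag{2}$$

Kar et al. (2013, Theorem 6) obtain $\mathfrak R/n+O\big((C_d+B\sqrt{\log(n/\delta)})/\sqrt s\big)$, where $C_d$ is the dimension dependence of the Rademacher complexity. For $s\le\sqrt n$, the last term of (2) is absorbed by the one before it. Both $C_d$ and $\log n$ then disappear, while the regret keeps its coefficient of one.

## 5. Lower Bounds

The learners below satisfy their regret bounds on every stream. We consider $\sqrt n\le\mathfrak R\le n$, which runs from the minimax regret for convex Lipschitz losses to the trivial bound.

**Theorem 5.** *Let $d\ge1$ be finite, $\sqrt n\le\mathfrak R\le n$ and $\rho=\mathfrak R/n$. There are a symmetric, nonnegative, convex, $1$-Lipschitz loss on the unit ball of $\mathbb R^d$, a distribution, and a deterministic learner with all-pairs regret bound $\mathfrak R$, such that on every stream*
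$$\Phi(\bar h)\ge c\Big(\rho+\rho^{1/3}\min\Big\{1,\frac d{n\log^2n}\Big\}^{2/3}\Big).$$
*If $d\ge Cn\log^2n$, every point in the convex hull of $h_1,\dots,h_n$ has excess risk at least $c\rho^{1/3}$.*

**Theorem 6.** *Let $\sqrt n\le\mathfrak R\le n$, $1\le s\le n$ and $\rho_s=\mathfrak R/n+s^{-1/2}$. For each policy of Section 4 there are a finite-dimensional problem with $G\le2$ and $D\le3$, and a learner with regret bound $\mathfrak R$, such that with probability at least $1/6$,*
$$\Phi(\bar h)\ge c\big(\rho_s+(\rho_sM/n)^{1/3}\big).$$

For fixed $\delta$, the dimension-free parts of Theorems 3 and 4 are therefore optimal up to constants. The finite-dimensional rate is optimal up to logarithmic factors multiplying $d$.

Both constructions use Feldman's (2016) idea of encoding the sample in nearly orthogonal vectors. A single codeword for the whole past would change completely at each update, and averaging would erase it. We instead encode the past on a dyadic tree, with weights chosen so that one linear function witnesses the risk of all the hypotheses at once. The details are in Appendices D and E.

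## 6. Applications

Hinge losses for structured ranking, and ranking losses under worst-case perturbations of the features, have the form
$$\ell(h,z,z')=\max_{(b,v)\in V(z,z')}\big(b+\langle h,v\rangle\big),\qquad\|v\|\le G.$$
The example of Section 3.1 belongs to this family, so a norm bound alone does not make (1) informative for it. Our results need no restriction on the sets $V(z,z')$, and they apply in kernel spaces.

Consider any learner with regret $O(GD\sqrt n)$, such as online gradient descent (Zinkevich, 2003). At fixed confidence, its averaged hypothesis has excess risk

- $O(GD\,n^{-1/6})$ with all pairs;
- $O(GD\,s^{-1/6})$ with RS or RS-x;
- $O\big(GD(s^{-1/2}+s^{1/6}n^{-1/3})\big)$ with FIFO.

The last expression is smallest at $s\asymp\sqrt n$, where it has order $GD\,n^{-1/4}$. By Theorem 6, a much larger FIFO buffer strictly weakens what can be deduced from the regret.

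## 7. Conclusion

For convex Lipschitz pairwise losses on a Hilbert space, low regret alone forces the averaged hypothesis to generalize, and we have determined the rate. Our lower bounds concern the worst learner with a given regret. Particular algorithms, such as that of Yang et al. (2021), can do better. It remains to close the logarithmic gap in finite dimension, to find the dependence on $d$ for finite buffers, and to treat other norms and curved losses.

## A. Preliminaries

**Normalization.** Rescaling the hypotheses and the loss gives $G=D=1$. Then $\Phi$ is $1$-Lipschitz and takes values in $[0,1]$ on $\mathcal H$.

**Smoothing.** Extend $\ell(\cdot,z,z')$ to the whole space by $h\mapsto\inf_{y\in\mathcal H}\{\ell(y,z,z')+\|h-y\|\}$, and take the Moreau envelope with parameter $1/n$. The result is convex and $1$-Lipschitz, and has a Lipschitz gradient. On $\mathcal H$ it lies between $\ell-1/(2n)$ and $\ell$. It is measurable because both infima can be taken over countable dense sets.

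This replacement increases the regret by at most $1/2$ and changes excess risks by at most $1/(2n)$. Both changes are absorbed in the confidence terms of our bounds. We may therefore assume differentiability, and gradients commute with expectations by dominated convergence.

**Concentration.** Let $X_i$ be martingale differences in a separable Hilbert space with $\|X_i\|\le b_i$. Pinelis (1994, Theorem 3.5) shows that $\mathbb P(\|\sum_iX_i\|\ge x)\le2\exp(-x^2/(2\sum_i b_i^2))$. Hence
$$\Big\|\,\big\|\textstyle\sum_iX_i\big\|\,\Big\|_{\psi_2}\le C\big(\textstyle\sum_ib_i^2\big)^{1/2}.\tag{3}$$
We also use two standard facts. The $\psi_2$ norm satisfies the triangle inequality without any independence assumption. Also, $|X|\le\|X\|_{\psi_2}\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.

## B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Convexity of $f$ and optimality of $h^*$ give
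$$\varphi(h,z)\ge\langle\nabla\mathcal L(h^*),h-h^*\rangle\ge0\qquad(h\in\mathcal H).$$
Convexity, the Lipschitz constant and the mean follow from the definition. Since $\varphi(h^*,z)=0$, we have $\varphi\le3$ on $\mathcal H$.

Define
$$Q_t=\sum_iw_{t,i}\big(f(h_t,z_i)-f(h^*,z_i)\big)-\big(\hat{\mathcal L}_t(h_t)-\hat{\mathcal L}_t(h^*)\big).$$
This variable is $\mathcal F_{t+1}$-measurable, with $\mathbb E[Q_t\mid\mathcal F_t]=0$ and $|Q_t|\le2$. The regret bound and $\|h_t-h^*\|\le1$ give $\sum_te_t\le\mathfrak R+\xi$, where
$$\xi=\sum_tQ_t+\sum_t\Big\|\sum_iw_{t,i}\big(\nabla f(h^*,z_i)-\nabla\mathcal L(h^*)\big)\Big\|.$$
Given $U$, the weights are fixed, so (3) yields $\|\xi\|_{\psi_2}\le C\sqrt n+C\sum_t\|w_t\|_2$. Finally, $\|w_t\|_2\ge n^{-1/2}$ implies $\sqrt n\le\sum_t\|w_t\|_2$. ∎

**Proof of Lemma 2.** Put $\eta=\lambda/\sqrt{2m|I|}$. For $t\in I$, in increasing order, define
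$$a_t=\eta\sum_{\tau\in I,\ \tau\le t-m}v_\tau,\qquad y_t\in\operatorname*{argmin}_{y\in\mathcal H}\big\{\Phi(y)-\langle a_t,y\rangle\big\},\qquad v_t=h_t-y_t .$$
Minimizers exist by weak compactness, and we take the one of least norm. It is a measurable function of $a_t$: it is the limit, as $j\to\infty$, of the minimizers with added penalty $\|y\|^2/j$, and these are continuous in $a_t$. By induction, $a_t$ and $y_t$ are $\mathcal F_{t-m}$-measurable.

*Step 1: the tangent plane at $y_t$ is low at $h_t$.* Let $A_t=\Phi(y_t)+\langle\nabla\Phi(y_t),v_t\rangle$. First-order optimality of $y_t$ and convexity of $\Phi$ give
$$\Phi(y_t)+\langle a_t,v_t\rangle\le A_t\le\Phi(h_t)\le1.\tag{4}$$
Set
$$\zeta_t=\Big|\sum_{i>t-m}w_{t,i}\big(\varphi(y_t,z_i)-\Phi(y_t)\big)\Big|+\Big\|\sum_{i>t-m}w_{t,i}\big(\nabla\varphi(y_t,z_i)-\nabla\Phi(y_t)\big)\Big\|.$$
Given $\mathcal F_{t-m}$, each sum has independent centered terms of norm at most $6w_{t,i}$. Thus (3) gives $\|\zeta_t\|_{\psi_2}\le C\|w_t\|_2$.

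Using nonnegativity of $\varphi$, then its convexity, and then $\|v_t\|\le1$, we get
$$e_t\ge\sum_{i>t-m}w_{t,i}\,\varphi(h_t,z_i)\ge\sum_{i>t-m}w_{t,i}\big(\varphi(y_t,z_i)+\langle\nabla\varphi(y_t,z_i),v_t\rangle\big)\ge p_tA_t-\zeta_t .$$
It follows that
$$pA_t\le e_t+\zeta_t+(p-p_t)_+.\tag{5}$$
Indeed, (5) is trivial if $A_t\le0$. Otherwise $A_t\le1$ gives $pA_t\le p_tA_t+(p-p_t)_+$.

*Step 2: the two averages are close.* Let $V=\sum_{t\in I}v_t$. In the expansion of $\|V\|^2$, at most $2m|I|$ ordered pairs have $|t-\tau|<m$, and each contributes at most one. Hence
$$\|V\|^2\le\frac2\eta\sum_{t\in I}\langle a_t,v_t\rangle+2m|I|.$$
Since $\frac\eta2\|V\|^2\ge\lambda\|V\|-\frac{\lambda^2}{2\eta}$, we obtain
$$\sum_{t\in I}\langle a_t,v_t\rangle\ge\lambda\|V\|-\frac{\lambda^2}{2\eta}-\eta m|I|=\lambda\|V\|-\lambda\sqrt{2m|I|}.\tag{6}$$

Let $y_I$ be the average of the $y_t$. Then $V=|I|(h_I-y_I)$ and $|I|\Phi(y_I)\le\sum_t\Phi(y_t)$. Summing (4) over $I$ and applying (5) and (6) proves the lemma. ∎

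## C. Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 4

Fix an integer $1\le m\le M$. Apply Lemma 2 with $I=[n]$, $\lambda=1$ and $p=m/M$. Since $\Phi$ is $1$-Lipschitz, Lemma 1 gives
$$\Phi(\bar h)\le\frac{\mathfrak R+\xi+\sum_t\zeta_t+\kappa}{pn}+\sqrt{\frac{2m}n},\qquad\kappa=\sum_t(p-p_t)_+ .\tag{7}$$
Let $\omega=\sum_t\|w_t\|_2$. With probability at least $1-\delta/3$, we have $\xi+\sum_t\zeta_t\le C\omega\sqrt{\log(e/\delta)}$.

*Bounding $\omega$.* For FIFO and RS, $\omega=\sum_t\min\{t,s\}^{-1/2}\le3n/\sqrt s$. For RS-x and $t>s$, we have $\|w_t\|_2\le t^{-1/2}+\|w_t-\mathbb Ew_t\|_2$. By (3), the last term has $\psi_2$ norm at most $C/\sqrt s$ with respect to the randomness of $U$. So in this case $\omega\le Cn\sqrt{\log(e/\delta)/s}$ with probability at least $1-\delta/3$.

*Bounding $\kappa$.* For FIFO, $p_t\ge m/s$ and $\kappa=0$. For RS and RS-x, $\mathbb Ep_t=\min\{1,m/t\}\ge p$. Here $p_t$ is deterministic for $t\le s$. For $t>s$ it is a mean of $s$ indicators sampled without or with replacement. In both cases $\mathbb P(\mathbb Ep_t-p_t\ge x)\le e^{-2sx^2}$ (Hoeffding, 1963). Hence $\kappa\le Cn\sqrt{\log(e/\delta)/s}$ with probability at least $1-\delta/3$.

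For FIFO, the choice $m=s$ in (7) now gives (2). For all three policies, with probability at least $1-\delta$,
$$\Phi(\bar h)\le C\varepsilon_s\frac Mm+\sqrt{\frac{2m}n}.$$
Let $m_*=(\varepsilon_sM)^{2/3}n^{1/3}$, which is at least one. If $m_*\le M$, take $m=\lceil m_*\rceil$. Both terms are then at most $C(\varepsilon_sM/n)^{1/3}$. If $m_*>M$, then $\sqrt{M/n}<\varepsilon_s$, and $m=M$ gives the bound $C\varepsilon_s$. ∎

### C.2 Proof of Theorem 3

The asserted bound is the smallest of three deterministic quantities. It therefore suffices to prove each of them with confidence $1-\delta$.

**The Rademacher bound.** This part uses the original, unsmoothed loss. Let
$$X_t=\sup_{h\in\mathcal H}\Big\{\Phi(h)-\frac1t\sum_{i\le t}\big(f(h,z_i)-f(h^*,z_i)\big)\Big\}.$$
As in Kar et al., symmetrizing and then moving $\mathbb E_z$ outside the supremum gives $\mathbb EX_t\le2\mathcal R_t$. Changing one example changes $X_t$ by at most $2/t$, so McDiarmid's inequality gives $\|X_t-\mathbb EX_t\|_{\psi_2}\le C/\sqrt t$. With $Q_t$ as in Appendix B,
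$$n\Phi(\bar h)\le\sum_t\Phi(h_t)\le\mathfrak R+2n\bar{\mathcal R}_n+\sum_t\big(Q_t+X_t-\mathbb EX_t\big).$$
The last sum has $\psi_2$ norm at most $C\sqrt n$, which proves this part.

**The dimension-free bound.** All-pairs penalties are FIFO penalties with $s=n$. Theorem 4 gives $\Phi(\bar h)\le C(\varepsilon+\varepsilon^{1/3})$. Since $\Phi\le1$, this also gives $\Phi(\bar h)\le C\varepsilon^{1/3}$.

**The bound for $\tilde d\le n$.** Put $\Delta=\log(2n^2(3n)^d/\delta)$. The next lemma localizes the covering argument of Carmon et al. (2024) around a point $y$ that may depend on the data.

**Lemma 7.** *With probability at least $1-\delta/2$, for all $T\in[n]$ and all $h,y\in\mathcal H$,*
$$T\Phi(h)\le2\sum_{i\le T}\varphi(h,z_i)+T\Phi(y)+6\Delta\|h-y\|+6\Delta/n+9.$$

*Proof.* Let $Y_i\in[0,b]$ be i.i.d. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-Y_1/b}\le e^{-\mathbb EY_1/(2b)}$. By Markov's inequality, with probability at least $1-e^{-\Delta}$,
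$$T\,\mathbb EY_1\le2\sum_{i\le T}Y_i+2b\Delta .$$

Apply this to $\varphi_r(h,\cdot)=\min\{\varphi(h,\cdot),3r\}$ for all $T\in[n]$, all $r\in\{1/n,2/n,\dots,1\}$, and all $h$ in a $1/n$-net of $\mathcal H$ of size at most $(3n)^d$. The total failure probability is at most $\delta/2$. As $\varphi_r$ is $3$-Lipschitz, passing from the net to all $h\in\mathcal H$ costs at most $9T/n\le9$. Thus
$$T\,\mathbb E_z\varphi_r(h,z)\le2\sum_{i\le T}\varphi(h,z_i)+6r\Delta+9 .$$

Given $h$ and $y$, choose $r$ with $\|h-y\|\le r\le\|h-y\|+1/n$. The Lipschitz property and $\varphi(y,z)\ge0$ give
$$\varphi(h,z)-\varphi_r(h,z)=(\varphi(h,z)-3r)_+\le\varphi(y,z).$$
So $\Phi(h)\le\mathbb E_z\varphi_r(h,z)+\Phi(y)$, and the lemma follows. ∎

Fix $p\in(0,1]$. Split $[n]$ into the epochs $I=[T,2T)\cap[n]$ with $T=1,2,4,\dots$. There are $\nu\le\log_2(2n)$ epochs, and $\nu\Delta\le C\tilde d$. The epochs with $T<1/p$ contain fewer than $2/p$ rounds in total, and on them we use $\Phi\le1$.

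In an epoch with $T\ge1/p$, apply Lemma 2 with $m=\lceil2pT\rceil\le3pT$ and $\lambda=6\Delta/T$. Then $p_t=\min\{1,m/t\}\ge p$ on $I$, and $\lambda\sqrt{2m|I|}\le15\Delta\sqrt p$. Convexity and nonnegativity of $\varphi$ give
$$\sum_{i\le T}\varphi(h_I,z_i)\le\frac1{|I|}\sum_{t\in I}te_t\le\frac{2T}{|I|}\sum_{t\in I}e_t .$$
Apply Lemma 7 at $(h_I,y_I)$ and multiply by $|I|/T\le1$. Together with Lemma 2, this gives
$$\begin{aligned}|I|\Phi(h_I)&\le4\sum_{t\in I}e_t+|I|\big(\Phi(y_I)+\lambda\|h_I-y_I\|\big)+6\Delta/n+9\\&\le\frac1p\sum_{t\in I}(5e_t+\zeta_t)+15\Delta\sqrt p+6\Delta/n+9.\end{aligned}$$

Now sum over the epochs. We have $\sum_t\|w_t\|_2\le2\sqrt n$, so Lemmas 1 and 2 bound the total of the terms $5e_t+\zeta_t$ by $Cn\varepsilon$ with probability at least $1-\delta/2$. Since $\tilde d\le n$, we also have $\nu(6\Delta/n+9)\le C\sqrt n\le Cn\varepsilon$. By convexity of $\Phi$,
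$$n\Phi(\bar h)\le\sum_I|I|\Phi(h_I)\le C\big(n\varepsilon/p+\tilde d\sqrt p\big).$$
The choice $p=\min\{1,(n\varepsilon/\tilde d)^{2/3}\}$ gives $\Phi(\bar h)\le C\big(\varepsilon+\varepsilon^{1/3}(\tilde d/n)^{2/3}\big)$. ∎

## D. Proof of Theorem 5

**Lemma 8.** *Split $[T]$ into $k$ consecutive nonempty batches. Let examples be uniform on $[K]$ with $K\ge2T$, and put $\gamma=1/(18\sqrt k)$. In dimension at most $CT\log K\log(2T)$ there is a symmetric, nonnegative, convex, positively homogeneous, $1$-Lipschitz loss $\ell_0$, with risk $\mathcal L_0$, and there are vectors $u_1,\dots,u_k$ in the unit ball, such that on every stream:*

1. *$u_j$ depends only on the examples in batches $1,\dots,j-1$.*
2. *$\ell_0(u_j,z,z')\le\gamma$ for all $z,z'$, and $\ell_0(u_j,z,z')=0$ if $z'$ occurs in those batches.*
3. *$\mathcal L_0(\sum_j\alpha_ju_j)\ge\frac\gamma4\sum_j\alpha_j$ for all $\alpha_j\ge0$.*

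*Proof.* A *node* of level $l\ge0$ is an integer interval $J=((i-1)2^l,i2^l]$ contained in $[k]$. Write $l(J)$ for its level. There are at most $k2^{-l}$ nodes of level $l$. For $x\in[K]^T$, let $x_J$ be its restriction to the batches in $J$, and let $n_J$ be the length of this restriction.

For each node $J$, choose unit vectors $c_J(y)$, $y\in[K]^{n_J}$, with pairwise inner products at most $1/2$. Dimension $r_J=\lceil16n_J\log K\rceil$ suffices. Indeed, a pair of normalized random sign vectors fails with probability at most $e^{-r_J/8}\le K^{-2n_J}$, and there are fewer than $K^{2n_J}$ pairs. Put $c_J^\pm(y)=(c_J(y),\pm1)$. Then
$$\langle c_J^-(y),c_J^+(y)\rangle=0,\qquad\langle c_J^-(y),c_J^+(y')\rangle\le-\tfrac12\quad(y\ne y').\tag{8}$$
Place different nodes in orthogonal subspaces, and add a further orthogonal unit vector $\mathbf e_0$. The nodes of one level are disjoint, so the total dimension is as claimed.

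The binary expansion of $j-1$ partitions $[j-1]$ into a family $\mathcal D_j$ of nodes, with at most one node per level. Let $g=k^{-1/2}$ and $\mathbf z=(z_1,\dots,z_T)$, and define
$$u_j=\frac13\Big(g\,\mathbf e_0+\sum_{J\in\mathcal D_j}2^{-l(J)/4}c_J^+(\mathbf z_J)\Big),\qquad a(x)=\frac16\Big(\mathbf e_0+2g\sum_J2^{l(J)/4}c_J^-(x_J)\Big).$$
The second sum runs over all nodes. Both vectors lie in the unit ball, because
$$9\|u_j\|^2\le1+2\sum_{l\ge0}2^{-l/2}<9,\qquad36\|a(x)\|^2\le1+8g^2\sum_{l\ge0}k2^{-l}2^{l/2}<36 .$$
By (8), $\langle a(x),u_j\rangle=g/18=\gamma$ if $x$ agrees with $\mathbf z$ on the first $j-1$ batches. Otherwise some node of $\mathcal D_j$ contributes at most $-g/18$ and none contributes a positive amount, so $\langle a(x),u_j\rangle\le0$.

Define
$$\ell_0(h,z,z')=\max\Big(\{0\}\cup\big\{\langle a(x),h\rangle:x\in[K]^T\text{ contains neither }z\text{ nor }z'\big\}\Big).$$
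The stated properties of the loss, and property 1, are immediate. Property 2 holds because a string that avoids $z'$ must disagree with $\mathbf z$ wherever $z'$ occurs. For property 3, two fresh examples both avoid $\mathbf z$ with probability at least $(1-T/K)^2\ge1/4$. In that event $x=\mathbf z$ is allowed in the maximum, and it gives the value $\gamma\sum_j\alpha_j$. ∎

Since $\ell_0\ge0$ and $\ell_0(0,\cdot,\cdot)=0$, the excess risk equals the risk and the regret equals the total penalty.

**Proof of Theorem 5.** Choose $C_0$ so that, for $K=2T$ and $T\le n$, the dimension in Lemma 8 is at most $C_0T\log^2n$. Put $T=\min\{n,\lfloor d/(C_0\log^2n)\rfloor\}$.

*Case $T<\mathfrak R$.* Here $T<n$, so $d/(C_0\log^2n)<T+1\le2\mathfrak R$. The claimed bound is therefore of order $\rho$. Let the loss be the absolute value of the first coordinate of $h$, and let the learner always play $(\rho,0,\dots,0)$. Its regret is $\mathfrak R$ and its excess risk is $\rho$.

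*Case $T\ge\mathfrak R$.* Let $q=\lfloor\mathfrak R^{2/3}T^{-1/6}\rfloor$. Since $\sqrt n\le\mathfrak R\le T\le n$, we have $1\le q\le\sqrt T$. Apply Lemma 8 with the batches $((j-1)^2q^2,j^2q^2]\cap[T]$. Their number satisfies
$$k=\lceil\sqrt T/q\rceil\le2\sqrt T/q\le4(T/\mathfrak R)^{2/3}.$$
The learner plays $u_j$ during batch $j$, and plays $0$ after round $T$.

In a round of batch $j$, the examples of that batch have total weight at most $1-(j-1)^2/j^2\le2/j$. By property 2, the penalty is at most $2\gamma/j$. The batch has at most $2jq^2$ rounds, so the regret is at most
$$4\gamma kq^2=\tfrac29\sqrt k\,q^2\le T^{1/4}q^{3/2}\le\mathfrak R .$$

Since $\gamma\ge(\mathfrak R/T)^{1/3}/36$, property 3 gives
$$\Phi(\bar h)\ge\frac{\gamma T}{4n}\ge\frac1{144}\,\rho^{1/3}(T/n)^{2/3}.$$
This proves the bound, because $T/n\ge\rho$ and $T\ge\frac12\min\{n,d/(C_0\log^2n)\}$. If $d\ge C_0n\log^2n$, then $T=n$ and every hypothesis is one of the $u_j$. Property 3 then gives excess risk at least $\rho^{1/3}/144$ throughout their convex hull. ∎

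## E. Proof of Theorem 6

The learner first earns negative regret of order $n/\sqrt s$ on an auxiliary linear loss. It then spends this credit on the construction of Lemma 8.

Fix $m\in[n]$ and $\theta\in(0,1]$, to be chosen later. Apply Lemma 8 with $T=n$, $K=n^2$ and batches of length $m$, the last possibly shorter. Then $\sqrt{m/n}/26\le\gamma\le\sqrt{m/n}/18$. A hypothesis is a pair $(h,b)$ in a product of two unit balls, with $b\in\mathbb R^K$. The loss is
$$\ell\big((h,b),z,z'\big)=\ell_0(h,z,z')+1-\langle b,\mathbf e_{z'}\rangle .$$
Thus $G\le2$ and $D\le3$. Regret and excess risk are sums over the two components, and the excess risk of each component is nonnegative.

**Earning credit.** Let $\mu_t=\sum_iw_{t,i}\mathbf e_{z_i}$. This probability vector has at most $s$ nonzero entries, so $\|\mu_t\|\ge s^{-1/2}$. The learner plays $b_t=\mu_t/\|\mu_t\|$. After $t$ rounds the regret of this component is $-\Gamma_t$, where
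$$\Gamma_t=\sum_{\tau\le t}\|\mu_\tau\|-\Big\|\sum_{\tau\le t}\mu_\tau\Big\|.$$
By the triangle inequality, $\Gamma_t$ is nonnegative and nondecreasing.

Let $N=\lfloor n/2\rfloor\ge n/3$, and pad the vectors $w_t$ with zeros. We claim that
$$\mathbb E\Big\|\sum_{t\le N}w_t\Big\|_2^2\le\frac{N^2}{2s}+3N.\tag{9}$$

For FIFO and fixed $t'$, at most $\min\{t',s\}$ indices $t\le t'$ have $\langle w_t,w_{t'}\rangle\ne0$. Each such product is at most $1/\min\{t',s\}$, so the left side of (9) is at most $2N$.

For RS and RS-x, the update rules give $\mathbb E[w_{t',i}\mid w_t]=(t/t')w_{t,i}$ for $i\le t\le t'$. Also $\mathbb E\|w_t\|_2^2\le1/s+1/t$. Thus $\mathbb E\langle w_t,w_{t'}\rangle\le t/(st')+1/t'$ for $t\le t'$. Summing over all ordered pairs gives at most $N(N+1)/(2s)+2N$, which proves (9).

Examples with distinct indices coincide with probability $1/K$, independently of $U$. Hence
$$\mathbb E\Big\|\sum_{t\le N}\mu_t\Big\|^2\le\frac{N^2}{2s}+3N+\frac{N^2}K\le\frac{N^2}{2s}+4N .$$
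By Markov's inequality, this squared norm is at most $3N^2/(4s)+6N$ with probability at least $1/3$. On that event,
$$\Gamma_N\ge\Big(1-\frac{\sqrt3}2\Big)\frac N{\sqrt s}-\sqrt{6N}\ge\frac n{24\sqrt s}-2\sqrt n .$$
Since $\mathfrak R\ge\sqrt n$, it follows that
$$\mathfrak R+\Gamma_N\ge\mathfrak R+\Gamma_N/4\ge\beta,\qquad\text{where }\beta=n\rho_s/100 .$$

**Spending credit.** The learner plays $h_t=0$ for $t\le N$. If $\mathfrak R+\Gamma_N<\beta$, it continues to play $0$, and its regret is at most zero.

Otherwise, in a round $t>N$ of batch $j$, it plays $\theta u_j$ if $\theta\gamma\sum_{N<\tau\le t}p_\tau\le\beta$, and plays $0$ if not. By property 2 of Lemma 8, playing $\theta u_j$ costs at most $\theta\gamma p_t$. The total regret is therefore at most $\beta-\Gamma_n\le\mathfrak R$. So the regret bound holds for every stream and every realization of the buffer.

For $t>N$, all three policies have $\mathbb Ep_t\le\min\{1,2m/M\}$. Suppose that
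$$\theta\gamma\min\{1,2m/M\}\le\rho_s/600.\tag{10}$$
Then Markov's inequality shows that $\theta\gamma\sum_{t>N}p_t>\beta$ with probability at most $1/6$. So with probability at least $1/3-1/6$, the learner plays a vector $\theta u_j$ in every round after $N$. Property 3 then gives excess risk at least $\theta\gamma/8$.

Since $\rho_s\le2$ and $\rho_sM\ge1$, both of the following choices are admissible and satisfy (10).

- Take $m=n$ and $\theta=\rho_s/40$. Then $\theta\gamma=\rho_s/720$.
- Take $m=\min\{n,\lfloor(\rho_sM)^{2/3}n^{1/3}\rfloor\}$ and $\theta=1/70$. The left side of (10) is at most $m^{3/2}/(630M\sqrt n)\le\rho_s/630$, and $\theta\gamma\ge c(\rho_sM/n)^{1/3}$.

The better of the two choices proves the theorem. ∎
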